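# UNREGULARIZED WASSERSTEIN CRITICS NEED ONLY A CONSTANT SHIFT OF THE GAUSSIAN CUTOFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-sample test can score each new pair with a critic fitted to earlier pairs and then studentize the sum. Unless the critic is strongly regularized, the null variance can remain random and Gaussian theory does not apply. We ask how wrong the Gaussian cutoff can then be. For arbitrary predictable critics, no finite cutoff is valid. For critics obtained by empirical maximization, we prove that one absolute constant $c$ makes $z_{1-\alpha}+c$ asymptotically valid at every level $\alpha\le1/2$. The constant serves every finite dictionary, every null law with a second moment, and any fixed amount of added noise, including none. It also serves Donsker classes, and hence exact transport critics on the line under a $(2+\delta)$ moment. The shift cannot be dropped: at every level some dictionary over-rejects, by a factor that is unbounded as $\alpha\to0$. The proof combines time reversal with convexity of the training value.

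## 1 INTRODUCTION

A two-sample test decides between $H_0:P=Q$ and $H_1:P\ne Q$. On a metric space, Kantorovich–Rubinstein (KR) duality,

$$W_1(P,Q)=\sup_{\mathrm{Lip}(f)\le1}(P-Q)f,$$

suggests searching for a one-Lipschitz *critic* that separates the laws. Anonymous (2026) fits such a critic to past pairs, scores the next pair, and compares the studentized sum $T_n$ with a normal quantile. That paper proves a Gaussian limit for a finite dictionary when the entropy temperature dominates the training noise. It also reports that the null variance of exact one-dimensional critics does not concentrate, and gives an artificial martingale with a non-Gaussian studentized limit. This leaves a question: **how much can the random variance of an empirically optimized critic inflate the test?**

Predictability alone gives no protection. Without added noise, a learner can use a fixed nonconstant critic until $T_n$ exceeds a chosen cutoff and use the zero critic afterwards. By the law of the iterated logarithm, its null rejection probability tends to one. A rich dictionary contains functions with widely different variances, so empirical maximization might conceivably imitate this strategy.

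Existing procedures avoid the question. Witness tests freeze the critic after a training split (Kübler et al., 2022). Betting tests replace the normal quantile by a wealth threshold (Shekhar and Ramdas, 2024). Stabilized estimators rescale each score by a predictable standard deviation, which changes the statistic (Luedtke and van der Laan, 2016).

General inequalities for self-normalized martingales pay for the unknown variance scale. Those of de la Peña et al. (2004) add a deterministic term to the denominator or involve an iterated logarithm of it. The scale-invariant scalar bounds of Chen et al. (2026) grow with the horizon. None gives one cutoff for all dictionaries. The closest antecedent of our method is the argument of Chikina et al. (2017), which uses the identical conditional laws of the past and future of a reversible chain to bound the probability of a local outlier. We also use the forward–backward martingale decomposition of Lyons and Zheng (1988).

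Our main result is that the Gaussian cutoff is too small by at most an absolute constant. Time reversal removes the cost of the unknown scale and gives tails of order $e^{-z^2/4+O(z)}$. Convexity of the training value then restores the Gaussian exponent $z^2/2$. An explicit family of dictionaries shows that a positive shift is needed and that no constant multiple of the Gaussian p-value is valid.

Section 2 identifies the null limit, Section 3 states the bounds, and Section 4 concludes. The appendix contains all proofs.

## 2 PREDICTABLE SCORES WITHOUT VARIANCE STABILIZATION

### 2.1 Scores and learners

Let $(\mathcal X,d)$ be Polish, and let $\mathcal F_1$ consist of the one-Lipschitz functions vanishing at a base point. Under the null, all $X_i,Y_i$ are independent with a common law $\pi$ that has a finite second moment. The critic $f_i\in\mathcal F_1$ is a measurable function of the first $r_i<i$ pairs, whose empirical laws are $\widehat P_i,\widehat Q_i$. The $r_i$ are deterministic and $r_i/i\to1$, which allows finite initialization and periodic updates. For fixed $\tau,\rho\ge0$ and independent uniform signs $R_i,E_i$, set

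$$\xi_i=f_i(X_i)-f_i(Y_i)+\tau R_i\,d(X_i,Y_i)+\rho E_i,\qquad S_n=\sum_{i\le n}\xi_i,\quad V_n=\sum_{i\le n}\xi_i^2 .$$

The statistic is $T_n=S_n/\sqrt{V_n}$, with $0/0=0$ throughout. We consider two learners from Anonymous (2026).

**(D) Weakly regularized dictionaries.** For fixed $h_1,\dots,h_K\in\mathcal F_1$ and $\widehat d_{ij}=(\widehat P_i-\widehat Q_i)h_j$,

$$f_i=\frac{\sum_j\sinh(\widehat d_{ij}/\vartheta_i)\,h_j}{\sum_j\cosh(\widehat d_{ij}/\vartheta_i)},\qquad \sqrt{r_i}\,\vartheta_i\to\theta\in[0,\infty).$$

At $\vartheta_i=0$, take an empirical maximizer among the $\pm h_j$. The earlier Gaussian theorem requires $\sqrt{r_i}\,\vartheta_i\to\infty$ and $\rho>0$.

**(E) Empirical maximizers.** For a fixed symmetric $\pi$-Donsker class $\mathcal H\subseteq\mathcal F_1$,

$$f_i\in\mathcal H,\qquad(\widehat P_i-\widehat Q_i)f_i\ge\sup_{f\in\mathcal H}(\widehat P_i-\widehat Q_i)f-\varepsilon_i,\qquad\sqrt{r_i}\,\varepsilon_i\to0 .$$

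This includes exact KR critics on every finite metric space. On the line, $\mathcal F_1$ is Donsker when the null distribution function satisfies $\int\sqrt{F(1-F)}<\infty$ (Giné and Zinn, 1986). A $(2+\delta)$ moment suffices.

### 2.2 The null limit

Call a bounded Borel map $u:\mathbb R^k\to\mathbb R^k$ a *rule* if it is not almost everywhere zero. For a standard Brownian motion $W$ in $\mathbb R^k$, define

$$T_u=\frac{\int_0^1u(W_t/\sqrt t)\cdot dW_t}{\{\int_0^1|u(W_t/\sqrt t)|^2\,dt\}^{1/2}}.\tag{1}$$

The denominator is almost surely positive by Lemma A.2. A rule is *convex* if $u=\nabla\psi$ for a convex Lipschitz function $\psi\ge0$. At points of nondifferentiability, $\nabla\psi$ denotes the subgradient of least norm.

**Proposition 2.1.** *Under the null, learner (D) either has almost surely zero scores or satisfies $T_n\xrightarrow{d}T_u$ for a convex rule $u$.*

Apart from a term for the added noise, $\psi$ is the optimal training value as a function of the standardized contrasts. It is convex because it is a supremum of affine functions.

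## 3 A UNIVERSAL CUTOFF

Write $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail. Constants $C$ are absolute and may change between occurrences.

### 3.1 A constant shift suffices

**Theorem 3.1 (Universal calibration).** *There is an absolute constant $c<\infty$ such that, for every null law, every $\tau,\rho\ge0$, and every learner (D) or (E) as above,*

$$\limsup_{n\to\infty}\mathbb P(T_n>z+c)\le\bar\Phi(z)\qquad\text{for all }z\ge0 .$$

Thus rejecting when $T_n>z_{1-\alpha}+c$ has asymptotic level at most $\alpha$ for every $\alpha\le1/2$. The constant does not depend on the number of dictionary functions, their correlations, or the ratios of their variances. The theorem follows from a dimension-free inequality.

**Theorem 3.2 (Tails of the limit).** *For every dimension $k$, every rule $u$, and every $z\ge0$,*

$$\mathbb P(T_u\ge z)\le\exp(-z^2/4+Cz).\tag{2}$$

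*If $u$ is convex, then*

$$\mathbb P(T_u\ge z)\le\exp(-z^2/2+Cz).\tag{3}$$

Two ideas explain these bounds. First, the standardized contrasts form a reversible process in logarithmic time. Reversibility lets us sum over all possible variance scales at a cost polynomial in $z$. The argument uses Cauchy–Schwarz, which halves the exponent.

Second, the lost half is recovered whenever the time-reversed martingale is large as well. To force this, we subtract from $\psi$ the best training value among critics with null standard deviation at most $\epsilon$. The remainder is nonnegative and vanishes whenever the current critic meets that constraint. At such times its backward martingale dominates its forward martingale.

The shift preserves power at the root-$n$ scale. Consider a fixed dictionary at zero temperature and alternatives with bounded second moments. If $\Delta_n=\max_j|(P_n-Q_n)h_j|$, then

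$$(P_n-Q_n)f_i\ge\Delta_n-2\max_j|\widehat d_{ij}-(P_n-Q_n)h_j|.$$

Hence $S_n\ge n\Delta_n-O_{\mathbb P}(\sqrt n)$ and $V_n=O_{\mathbb P}(n)$. The shifted test therefore has power tending to one whenever $\sqrt n\,\Delta_n\to\infty$.

### 3.2 A shift is necessary

The fixed-scale experiments with exact critics in Anonymous (2026) give null rejection frequencies at or below the nominal level. Empirical maximizers do not always behave this way.

**Theorem 3.3 (Over-rejection).** *For every $z\in\mathbb R$, there are a Gaussian null and a finite dictionary of linear functions such that, with $\vartheta_i=\tau=\rho=0$,*

$$\liminf_{n\to\infty}\mathbb P(T_n>z)>\bar\Phi(z).$$

*For all large $z$, the left side can be made at least $c_1z^{2/3}\bar\Phi(z)$, where $c_1>0$ is absolute.*

The smallest constant in Theorem 3.1 is therefore positive and finite. At nominal level $\alpha\to0$, the worst asymptotic size of the unshifted test lies between a constant multiple of $\alpha\{\log(1/\alpha)\}^{1/3}$ and $\alpha\exp\{C\sqrt{\log(1/\alpha)}\}$. In particular, it equals $\alpha^{1-o(1)}$.

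## 4 CONCLUDING REMARKS

A predictable learner can turn a random variance scale into certain rejection. An empirical maximizer over a fixed Donsker class can raise the critical value only by a bounded amount.

We have not computed a useful numerical value of $c$. The guarantee is asymptotic for each fixed null law and class, and it does not cover non-Donsker classes. As $z=z_{1-\alpha}\to\infty$, our bounds place the required shift between order $(\log z)/z$ and order one. We leave its exact order open, and we make no optimality claim for (2).

## REFERENCES

N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Computational Complexity*, 5:60–75, 1995.

Anonymous. Predictable Wasserstein critics for two-sample testing. Submitted to ICLR 2027, 2026.

F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

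M. Chikina, A. Frieze, and W. Pegden. Assessing significance in a Markov chain without mixing. *Proceedings of the National Academy of Sciences*, 114(11):2860–2864, 2017.

V. H. de la Peña, M. J. Klass, and T. L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32(3A):1902–1933, 2004.

E. Giné and J. Zinn. Empirical processes indexed by Lipschitz functions. *Annals of Probability*, 14(4):1329–1338, 1986.

H. Hotelling. Tubes and spheres in $n$-spaces, and a class of statistical problems. *American Journal of Mathematics*, 61(2):440–460, 1939.

J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18(1):191–219, 1990.

J. M. Kübler, W. Jitkrittum, B. Schölkopf, and K. Muandet. A witness two-sample test. In *AISTATS*, PMLR 151:1403–1419, 2022.

A. R. Luedtke and M. J. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*, 44(2):713–742, 2016.

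T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158:249–271, 1988.

S. Shekhar and A. Ramdas. Nonparametric two-sample testing by betting. *IEEE Transactions on Information Theory*, 70(2):1178–1203, 2024.

## A TIME-REVERSAL LEMMAS

The process $U_s=e^{-s/2}W_{e^s}$, $s\in\mathbb R$, is a stationary reversible Ornstein–Uhlenbeck process, with $dU_s=-\frac12U_s\,ds+dB_s$. For a bounded Borel vector field $v$, put

$$M^v_{s,t}=\int_s^te^{r/2}v(U_r)\cdot dB_r,\qquad A^v_{s,t}=\int_s^te^r|v(U_r)|^2\,dr .$$

Let $\widetilde B$ drive the reversed process $(U_{-r})$, and put

$$\widehat M^v_{s,t}=\int_{-t}^{-s}e^{-r/2}v(U_{-r})\cdot d\widetilde B_r .$$

As $s$ decreases, this is a martingale in the reversed filtration, with quadratic variation $A^v_{s,t}$. All three quantities are continuous, additive over intervals, and determined by $U$ on $[s,t]$.

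Fix a rule $u$ and omit the superscript when $v=u$. Write $q=|u|^2$ and $A_t=A_{-\infty,t}$. Let $\zeta$ be uniform on $[0,1]$ and independent of $U$, and set $A=A_\zeta$. By stationarity, $T_u$ has the law of

$$T=M_{-\infty,\zeta}/\sqrt A .$$

Fix $\mu>0$. Consider jointly measurable families $F_{s,t},\widehat F_{s,t}\ge0$ determined by $U$ on $[s,t]$. We call them a *forward weight* and a *backward weight*, respectively, if for all $s,t<1$,

$$\mathbb E\Big[\int_s^1F_{s,r}\,e^{-\mu A_{s,r}}\mu\,dA_r\,\Big|\,U_s\Big]\le1,\qquad\mathbb E\Big[\int_{-\infty}^t\widehat F_{r,t}\,e^{-\mu A_{r,t}}\mu\,dA_r\,\Big|\,U_t\Big]\le1 .$$

Let $t(a)$ be the first time at which $A_{s,\cdot}$ reaches $a$. The first integral equals

$$\int_0^\infty F_{s,t(a)}\mathbf 1\{t(a)<1\}\,\mu e^{-\mu a}\,da.\tag{4}$$

By optional stopping, continuous nonnegative martingales started at one are forward weights. Their time-reversed counterparts are backward weights.

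For a function $G(t,x)$, write $\|G\|_\mu^2=\mathbb E\int_{-\infty}^1G(t,U_t)^2\,\mu\,dA_t$.

**Lemma A.1.** *Let $F,\widehat F$ be forward and backward weights. Let $H_t\ge0$ be jointly measurable and determined by $\zeta$ and $(U_r)_{r\ge t}$. Define*

$$G^-_\mu(s,x)=\mathbb E(e^{-\mu A_s}\mid U_s=x),\qquad G^H_\mu(t,x)=\mathbb E(H_te^{-\mu A_{t,\zeta}}\mathbf 1\{t<\zeta\}\mid U_t=x).$$

*Then*

$$\mathbb E\Big[e^{-\mu A}\iint_{s<t<\zeta}\sqrt{F_{s,t}\widehat F_{s,t}}\;H_t\,\mu^2\,dA_s\,dA_t\Big]\le\|G^-_\mu\|_\mu\,\|G^H_\mu\|_\mu .$$

*Proof.* Write $A=A_s+A_{s,t}+A_{t,\zeta}$ and $dA_r=e^rq(U_r)\,dr$. For fixed $s<t$, condition on the path over $[s,t]$. By the Markov property, the left side equals

$$\mathbb E\iint_{s<t<1}\Big\{G^-_\mu(s,U_s)\sqrt{F_{s,t}}\Big\}\Big\{G^H_\mu(t,U_t)\sqrt{\widehat F_{s,t}}\Big\}\,e^{-\mu A_{s,t}}\mu^2\,dA_s\,dA_t .$$

Apply Cauchy–Schwarz to the two braces. Integrate out $t$ in the first resulting factor and $s$ in the second, using the definitions of the weights. □

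Write $G^+_\mu$ for $G^H_\mu$ when $H\equiv1$.

**Lemma A.2.** *For every $z\ge1$, there is a deterministic $\mu_*>0$, depending on $u$ and $z$, such that*

$$\mathbb P(\mu_*A_0<2)\le e^{2-z^2},\qquad\int_0^{\mu_*}\big(\|G^-_\mu\|_\mu^2+\|G^+_\mu\|_\mu^2\big)\frac{d\mu}{\mu}\le Cz^2 .$$

*Proof.* Put $\Theta_h=\int_0^hq(U_r)\,dr$ and $p(\nu)=\mathbb E(1-e^{-\nu\Theta_1})$. The function $\mu\mapsto\int_0^\mu p(\nu)\,d\nu/\nu$ increases continuously from zero to infinity. Choose $\mu_*$ so that

$$\Lambda:=\int_{-\infty}^0p(\mu_*e^s)\,ds=2+6z^2 .$$

*Step 1: small variance is unlikely.* We use the spectral argument for expander walks (compare Alon et al., 1995). On $L^2$ of the standard Gaussian law, let $\mathsf P$ be the time-one transition operator of $U$ and $\Pi$ the projection onto constants. With $b=e^{-1/2}$, we have $0\le\mathsf P\le bI+(1-b)\Pi$.

The Feynman–Kac operator $\mathsf K_\nu f(x)=\mathbb E\{e^{-\nu\Theta_1}f(U_1)\mid U_0=x\}$ is self-adjoint and satisfies $0\le\mathsf K_\nu\le I$. Hence

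$$\|\mathsf P^{1/2}\mathsf K_\nu\mathsf P^{1/2}\|=\|\mathsf K_\nu^{1/2}\mathsf P\mathsf K_\nu^{1/2}\|\le b+(1-b)\langle1,\mathsf K_\nu1\rangle=1-(1-b)p(\nu).$$

Retain only the intervals $[-2l,-2l+1]$, $l\ge1$, in $A_0$ and multiply these operator bounds. Since $p$ is nondecreasing and at most one,

$$\mathbb Ee^{-\mu_*A_0}\le\exp\Big\{-(1-b)\sum_{l\ge1}p(\mu_*e^{-2l})\Big\}\le e^{-(1-b)(\Lambda-2)/2}\le e^{-z^2}.$$

Markov's inequality gives the first assertion.

*Step 2: reflection.* Let $g_{\nu,h}(x)=\mathbb E(e^{-\nu\Theta_h}\mid U_0=x)$. Given $U_0$, the past and future are independent with the same law. This fact and stationarity give

$$\mathbb E\{q(U_0)g_{\nu,h}(U_0)^2\}=\frac1h\int_0^h\mathbb E\Big\{q(U_r)\exp\Big(-\nu\int_{r-h}^{r+h}q(U_s)\,ds\Big)\Big\}dr\le\frac1h\,\mathbb E(\Theta_he^{-\nu\Theta_h}).$$

Integrating in $\nu$ yields

$$\int_0^{\nu_*}\mathbb E\{q(U_0)g_{\nu,h}(U_0)^2\}\,d\nu\le\frac1h\,\mathbb E(1-e^{-\nu_*\Theta_h}).\tag{5}$$

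*Step 3: the two norms.* The required integral is $\int_{-\infty}^1\{I^-(t)+I^+(t)\}\,dt$, where

$$I^\pm(t)=\int_0^{\mu_*}\mathbb E\{e^tq(U_t)G^\pm_\mu(t,U_t)^2\}\,d\mu .$$

Reversibility gives $G^-_\mu(t,\cdot)\le g_{\mu e^{t-1},1}$, so (5) implies $I^-(t)\le e\,p(\mu_*e^{t-1})$. For $t\le-1$, we have $G^+_\mu(t,\cdot)\le g_{\mu e^t,1}$ and thus $I^+(t)\le p(\mu_*e^t)$.

For $|t|<1$, we have $G^+_\mu(t,\cdot)\le\int_{t\vee0}^1g_{\mu e^t,r-t}\,dr$. Minkowski's inequality and (5) give

$$I^+(t)^{1/2}\le\int_{t\vee0}^1(r-t)^{-1/2}\,dr\le2 .$$

The total is at most $(e+1)\Lambda+8$. □

**Lemma A.3.** *Let $u=\nabla\psi$ be a convex rule and let $\epsilon>0$. There is a Borel field $v$ with $|v|\le\min(|u|,\epsilon)$ such that, almost surely,*

$$\widehat M^{u-v}_{s,t}\ge M^{u-v}_{s,t}\qquad\text{for all finite }s<t\text{ with }|u(U_t)|\le\epsilon .$$

*Proof.* Let $\psi_\epsilon(x)=\inf_y\{\psi(y)+\epsilon|x-y|\}$ and $v=\nabla\psi_\epsilon$. The function $\psi_\epsilon$ is convex and is the largest $\epsilon$-Lipschitz minorant of $\psi$.

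If $|u(x)|\le\epsilon$, the supporting affine function of $\psi$ at $x$ with slope $u(x)$ is such a minorant. Hence $\psi_\epsilon(x)=\psi(x)$, and $u(x)$ is a subgradient of $\psi_\epsilon$ at $x$. This proves the bound on $v$. It also shows that $\chi=\psi-\psi_\epsilon\ge0$ vanishes on $\{|u|\le\epsilon\}$.

For smooth $\chi$, apply Itô's formula to $e^{r/2}\chi(U_r)$ in both time directions and subtract. The generator terms cancel, leaving the Lyons–Zheng identity

$$M^{\nabla\chi}_{s,t}-\widehat M^{\nabla\chi}_{s,t}=2e^{t/2}\chi(U_t)-2e^{s/2}\chi(U_s)-\int_s^te^{r/2}\chi(U_r)\,dr .$$

Mollification and the Itô isometry extend it to Lipschitz $\chi$. By continuity, it holds for all $s<t$ simultaneously. For our $\chi$, we have $\nabla\chi=u-v$ almost everywhere, and the right side is nonpositive whenever $\chi(U_t)=0$. □

## B PROOF OF THE TAIL BOUNDS

*Proof of Theorem 3.2.* By enlarging $C$, it suffices to treat $z$ above an absolute constant. We first assume that $u$ is convex.

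*Step 1: discretize the variance.* Take $\mu_*$ from Lemma A.2, and let

$$\mathcal M=\{e^{l/z}:l\in\mathbb Z\}\cap(0,\mu_*],\qquad\Omega_\mu=\{1\le\mu A<e^{1/z}\}.$$

Outside probability $e^{2-z^2}$, exactly one $\Omega_\mu$ with $\mu\in\mathcal M$ occurs. On this event $\mu A<2$, so $e^{-\mu A}\ge e^{-2}$. Since $\|G^\pm_\mu\|_\mu^2/\mu$ is nonincreasing in $\mu$, comparison of sums with integrals gives

$$\sum_{\mu\in\mathcal M}\|G^\pm_\mu\|_\mu^2\le Cz^3 .\tag{6}$$

For integers $0\le j\le3z^2$, let $v_{\mu j}$ be the field of Lemma A.3 with $\epsilon^2=2^j/\mu$.

*Step 2: a modulus of continuity.* We show that, outside total probability $Cz^5e^{-z^2}$, the following holds on $\Omega_\mu$ for $v=u$ and every $v=v_{\mu j}$:

$$|M^v_{s,t}|+|\widehat M^v_{s,t}|\le Cz\,(A\,A_{s,t})^{1/4}\qquad(-\infty\le s<t\le\zeta).\tag{7}$$

Put $N_{s,t}=\sup_{s\le s'<t'\le t}|M^v_{s',t'}|/A_{s',t'}^{1/4}$. Since $|v|\le|u|$, the Dambis–Dubins–Schwarz theorem bounds $N_{s,t(a)}$ by the $1/4$-Hölder seminorm on $[0,a]$ of a Brownian motion independent of $U_s$. That seminorm has the law of $a^{1/4}N$, where Fernique's theorem gives $\mathbb Ee^{2c_0N^2}\le2$ for an absolute $c_0>0$. By (4), $\frac12\exp(2c_0N_{s,t}^2/\sqrt{A_{s,t}})$ is a forward weight.

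Take $v=u$, or $v=v_{\mu j}$ with $j$ fixed. Lemma A.1 with $\widehat F=H=1$ and (6) show that

$$\mathcal B_\mu=\iint_{s<t<\zeta}\exp\big(c_0N_{s,t}^2/\sqrt{A_{s,t}}\big)\,\mu^2\,dA_s\,dA_t\quad\text{satisfies}\quad\sum_{\mu\in\mathcal M}\mathbb E(\mathcal B_\mu;\Omega_\mu)\le Cz^3 .$$

Thus $\mathcal B_\mu\le e^{z^2}$ on $\Omega_\mu$, outside total probability $Cz^3e^{-z^2}$.

Parametrize time by $A_t/A\in[0,1]$. For $l\ge1$, the interval $[2^{-l-1},2^{-l}]$ lies between any point of $(0,2^{-l-1})$ and any point of $(2^{-l},2^{-l+1})$. These pairs have $\mu^2dA_s\,dA_t$-measure at least $2^{-2l-1}$ and satisfy $A_{s,t}\le2^{1-l}A$. The seminorm on that interval is therefore at most

$$C(z+\sqrt l)\,(2^{-l}A)^{1/4}.$$

The same holds for its mirror image about $1/2$. Summing over $l$ gives $N_{-\infty,\zeta}\le CzA^{1/4}$. For $\widehat M^v$, use the corresponding backward weight. A union bound over the $O(z^2)$ choices of $v$ proves (7).

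*Step 3: choose the truncation.* Since $A_1$ has the law of $eA_0$ and is bounded,

$$\mathbb E\Big\{\frac{q(U_\zeta)}{A};\ \mu_*A\ge1\Big\}\le\mathbb E\int_0^1\mathbf 1\{\mu_*A_r\ge1\}\frac{dA_r}{A_r}=\mathbb E\log_+(\mu_*A_1)-\mathbb E\log_+(\mu_*A_0)\le1 .$$

Discarding a further probability $e^{-z^2}$, we may assume that $q(U_\zeta)\le e^{z^2}A$.

Work on $\Omega_\mu$, and let $\ell\ge0$ be the least integer with $\mu q(U_\zeta)\le2^\ell$. Then $\ell+z\le3z^2$. Because $\sum_j2^j\mathbf 1\{2^j<\mu q\}\le2\mu q$ and $\mu A<2$, some integer $j\in[\ell,\ell+z]$ satisfies

$$\int_{-\infty}^\zeta e^r\,2^j\,\mathbf 1\{\mu q(U_r)>2^j\}\,dr\le4/z .$$

For this $j$, put $v=v_{\mu j}$ and $L_t=\int_{-\infty}^t\mathbf 1\{\mu q(U_r)\le2^j\}\,\mu\,dA_r$. The bound $|v|^2\le\min(q,2^j/\mu)$ gives

$$\mu A^v_{-\infty,t}\le L_t+4/z\qquad(t\le\zeta).\tag{8}$$

There are $O(z^3)$ possible pairs $(\ell,j)$. By a union bound, we may fix one deterministic pair. Let $D_\mu$ be the part of $\Omega_\mu\cap\{T\ge z\}$ on which this $\ell$ is realized and (7) and (8) hold. It remains to prove that $\sum_\mu\mathbb P(D_\mu)\le e^{-z^2/2+Cz}$.

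*Step 4: the weights.* Set $\lambda=z\sqrt\mu$ and

$$\mathcal E^w_{s,t}=\exp(\lambda M^w_{s,t}-\lambda^2A^w_{s,t}/2).$$

Define $\widehat{\mathcal E}^w$ in the same way from $\widehat M^w$. Take $F=\mathcal E^{u+v}$ and $\widehat F=\widehat{\mathcal E}^{u-v}$. The parallelogram identity yields

$$\sqrt{F_{s,t}\widehat F_{s,t}}=\mathcal E^u_{s,t}\,\exp\Big\{\frac\lambda2\big(\widehat M^{u-v}_{s,t}-M^{u-v}_{s,t}\big)-\frac{\lambda^2}2A^v_{s,t}\Big\}.\tag{9}$$

On $D_\mu$,

$$\log\mathcal E^u_{-\infty,\zeta}\ge z^2\big(\sqrt{\mu A}-\mu A/2\big)\ge z^2/2-C .\tag{10}$$

By (7), deleting an end interval of $\mu\,dA$-measure at most $z^{-4}$ changes each of $\lambda M^u,\lambda M^v,\lambda\widehat M^u,\lambda\widehat M^v$ by at most $Cz$. By (8), $\lambda^2A^v_{s,t}/2\le3z$ whenever $t\le\zeta$ and $L_t\le2/z$.

*Step 5: the case $L_\zeta\le2/z$.* Consider pairs $s<t<\zeta$ with $\mu A_s\le z^{-4}$ and $\mu A_{t,\zeta}\le z^{-4}$. They have measure $z^{-8}$. Since $\mu q(U_\zeta)\le2^j$, Lemma A.3 applies on $[s,\zeta]$. After deleting the end intervals, (9) and (10) give

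$$\sqrt{F_{s,t}\widehat F_{s,t}}\ge e^{z^2/2-Cz}.$$

Lemma A.1 with $H=1$ and (6) now imply

$$\sum_\mu\mathbb P(D_\mu,\ L_\zeta\le2/z)\le Cz^8e^{-z^2/2+Cz}\sum_\mu\|G^-_\mu\|_\mu\|G^+_\mu\|_\mu\le e^{-z^2/2+Cz}.$$

*Step 6: the case $L_\zeta>2/z$.* Consider pairs with

$$\mu A_s\le z^{-4},\qquad1/z<L_t<2/z,\qquad\mu q(U_t)\le2^j .$$

They satisfy $s<t<\zeta$ and have measure $z^{-5}$. Lemma A.3 now applies on $[s,t]$. For $t<\zeta$, take

$$H_t=\mathcal E^u_{t,\zeta}\;\mathbf 1\{\mu q(U_t)\le2^j\}\;\mathbf 1\{\ell=0\text{ or }\mu q(U_\zeta)>2^{\ell-1}\}.$$

For these pairs on $D_\mu$,

$$\sqrt{F_{s,t}\widehat F_{s,t}}\,H_t\ge e^{-3z}\,\mathcal E^u_{s,\zeta}\ge e^{z^2/2-Cz}.$$

We claim that

$$G^H_\mu(t,x)\le2^{1-\ell}\,\mathbf 1\{\mu q(x)\le2^j\}.$$

For $\ell=0$, this follows because $\mathcal E^u$ has conditional mean one. For $\ell\ge1$, integrate over $\zeta=r\in[0,1]$. On $\{\mu q(U_r)>2^{\ell-1}\}$ we have $dr\le2^{1-\ell}\mu\,dA_r$, so the claim follows because $\mathcal E^u$ is a forward weight.

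The grid $\mathcal M$ is geometric, so $\sum_\mu\mu q\,\mathbf 1\{\mu q\le2^j\}\le2z\,2^j$ pointwise. Consequently,

$$\sum_\mu\|G^H_\mu\|_\mu^2\le Cz\,2^{j-2\ell}\le Cz\,2^z .$$

Lemma A.1, Cauchy–Schwarz over $\mu$, and (6) give

$$\sum_\mu\mathbb P(D_\mu,\ L_\zeta>2/z)\le Cz^5e^{-z^2/2+Cz}\,(z^3\cdot z\,2^z)^{1/2}\le e^{-z^2/2+Cz}.$$

This proves (3).

*Step 7: general rules.* Steps 1 and 2 with $v=u$ do not use convexity. Take the pairs of Step 5, with $F=\mathcal E^u$ and $\widehat F=H=1$. On $\Omega_\mu\cap\{T\ge z\}$, (7) and (10) give $\sqrt{F_{s,t}}\ge e^{z^2/4-Cz}$. Lemma A.1 and (6) prove (2). □

## C PROOFS OF THE CALIBRATION RESULTS

We use one approximation bound twice. For two square-integrable martingale difference sequences $\xi_i,\xi_i'$ in a common filtration, orthogonality and the triangle inequality give

$$\max\big\{\mathbb E(S_n-S_n')^2,\ \mathbb E(\sqrt{V_n}-\sqrt{V_n'})^2\big\}\le\sum_{i\le n}\mathbb E(\xi_i-\xi_i')^2 .\tag{11}$$

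*Proof of Proposition 2.1.* *Step 1: identify the rule.* Whitening the dictionary differences gives $h_j(X_i)-h_j(Y_i)=\gamma_j\cdot\eta_i$, where the $\eta_i$ are i.i.d., centered, and have identity covariance. The added noise is uncorrelated with $\eta_i$. Denote its variance by $\sigma_0^2$, and standardize it as one further coordinate if $\sigma_0>0$. Define

$$\Psi_\theta(x)=\theta\log\sum_j\cosh(\gamma_j\cdot x/\theta),\qquad\Psi_0(x)=\max_j|\gamma_j\cdot x| .$$

Put $Z_r=r^{-1/2}\sum_{i\le r}\eta_i$ and $\theta_i=\sqrt{r_i}\,\vartheta_i$. The critic's score is $\nabla\Psi_{\theta_i}(Z_{r_i})\cdot\eta_i$, except for zero-temperature ties, which require $Z_{r_i}$ to lie in a fixed finite union of hyperplanes. Off those hyperplanes, $\nabla\Psi_{\theta_i}\to\nabla\Psi_\theta$ locally uniformly. The full score therefore has bounded predictable coefficients $a_i$ with

$$a_i-u(Z_{r_i})\xrightarrow{\mathbb P}0,\qquad u=(\sigma_0,\nabla\Psi_\theta).$$

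If $u$ vanishes almost everywhere, so do all scores.

*Step 2: pass to the limit.* Split $1,\dots,n$ at the indices $\lfloor nl/m\rfloor$. Let $a_i^m=0$ on the first block, and let $a_i^m=u(Z_{\lfloor nl/m\rfloor})$ on the block following the $l$th split. For fixed $m$, the central limit theorem and the law of large numbers apply to the resulting pair $(S_n^m,\sqrt{V_n^m})/\sqrt n$. It converges to the numerator and denominator of (1), with the integrand frozen in the same way.

The map $u$ is bounded and almost everywhere continuous, so these frozen integrals converge to those in (1) as $m\to\infty$. The same properties, $r_i/i\to1$, and the central limit theorem at two times give

$$\lim_m\limsup_n\frac1n\sum_{i\le n}\mathbb E|a_i-a_i^m|^2=0 .$$

By (11), $(S_n,\sqrt{V_n})/\sqrt n$ converges jointly to the numerator and denominator of (1).

Finally, replacing the constant coordinate $\sigma_0$ by $\sigma_0\operatorname{sgn}(x_0)$ preserves this joint law, by Lévy's characterization of Brownian motion. The resulting rule is the gradient of $\sigma_0|x_0|+\Psi_\theta(x)\ge0$. □

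*Proof of Theorem 3.1.* Since $\bar\Phi(z)\ge\varphi(z+1)$ for $z\ge0$, (3) gives an absolute $c>1$ such that

$$\mathbb P(T_u\ge z+c-1)\le\bar\Phi(z)\qquad(z\ge0)\tag{12}$$

for every convex rule. Proposition 2.1 settles (D). We deduce (E) by finite approximation.

*Step 1: approximate the critic.* Put $\|f\|^2=2\operatorname{Var}_\pi f$. If this seminorm vanishes on $\mathcal H$, the scores are those of the zero dictionary. Otherwise fix $h\in\mathcal H$ with $\|h\|>0$.

By the Donsker property, $\mathcal H$ is totally bounded, and $\mathbb Z_i=\sqrt{r_i}(\widehat P_i-\widehat Q_i)$ converges in $\ell^\infty(\mathcal H)$ to a Gaussian process $\mathbb Z$ with uniformly continuous paths. A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). Apply this to the metric completion of $\mathcal H$.

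Let $\omega(w,b)$ be the diameter of $\{f:w(f)\ge\sup w-b\}$. Uniqueness and compactness give $\omega(\mathbb Z,b)\to0$ almost surely as $b\downarrow0$. Also, $\omega(w',b)\le\omega(w,b+2\|w-w'\|_\infty)$. The portmanteau theorem therefore gives, for each $\delta>0$,

$$\limsup_i\mathbb P\{\omega(\mathbb Z_i,b)>\delta\}\le\mathbb P\{\omega(\mathbb Z,2b)>\delta\}.$$

Let $\mathcal H_m\subseteq\mathcal H$ be a finite symmetric $1/m$-net containing $h$, and let $f_i^m$ maximize $\mathbb Z_i$ over it. By asymptotic equicontinuity, both $f_i$ and $f_i^m$ are $b$-maximizers over $\mathcal H$ with probability tending to one as $i\to\infty$ and then $m\to\infty$. Since the seminorm is bounded on $\mathcal H$,

$$\lim_m\limsup_i\mathbb E\|f_i-f_i^m\|^2=0 .\tag{13}$$

*Step 2: control the denominators.* Let $T^m$ and $A^m$ be the limiting statistic and squared denominator for $\mathcal H_m$. Let $f^m$ maximize $\mathbb Z$ over $\mathcal H_m$. Markov's inequality, applied to the time that the integrand in (1) spends with norm at most $b$, gives

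$$\mathbb P(A^m\le b^2/2)\le2\,\mathbb P(\|f^m\|\le b)\le2\,\mathbb P\Big(\sup_{\|f\|\le b}\mathbb Zf\ge|\mathbb Zh|\Big).$$

The right side does not depend on $m$. It tends to zero as $b\downarrow0$, because $2\mathbb Zf=\mathbb Zf-\mathbb Z(-f)$ and $\mathbb Z$ is uniformly continuous.

For every $\delta>0$, (11), (13), and the joint convergence proved above yield

$$\limsup_n\mathbb P(T_n>z+c)\le\sup_m\big\{\mathbb P(T^m\ge z+c-1)+\mathbb P(A^m\le\delta)\big\}.$$

Apply (12) and let $\delta\downarrow0$. □

## D A DICTIONARY THAT OVER-REJECTS

*Proof of Theorem 3.3.* We build a learner that adds independent noise whenever one contrast is small. Fix $\sigma,\kappa>0$.

*Step 1: the dictionary.* Write points as $(x,v,v')\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, and take the null law $N(0,I/2)$. Put

$$\epsilon=(\log m)^{-1/4},\qquad\gamma=\mathbb E|N(0,1)|,\qquad c_m=(\sigma\sqrt{2\log m}-\epsilon\kappa)/\gamma .$$

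Use the linear functions with coefficient vectors

$$(\pm1,\ \pm\sigma e_j,\ 0)\quad(j\le m),\qquad(\pm(1+\epsilon),\ 0,\ c_m\varsigma/m)\quad(\varsigma\in\{\pm1\}^m),$$

over all sign choices. A common rescaling makes them one-Lipschitz and leaves $T_n$ unchanged.

The first family wins when $\sigma\|v\|_\infty>\epsilon|x|+c_m\|v'\|_1/m$. For standard Gaussian coordinates,

$$\|v\|_\infty=\sqrt{2\log m}+o_{\mathbb P}(\epsilon),\qquad c_m(\|v'\|_1/m-\gamma)=o_{\mathbb P}(\epsilon).$$

The winning condition is thus $|x|<\kappa+o_{\mathbb P}(1)$. Also $c_m/\sqrt m\to0$. Hence the maximizing rule $u_m$ differs from

$$u_m^*=\big(\operatorname{sgn}x,\ \sigma\mathbf 1\{|x|<\kappa\}\nabla\|v\|_\infty,\ 0\big)$$

by $o(1)$ in Gaussian $L^2$.

The gradient $\nabla\|v\|_\infty$ has unit length almost everywhere. Its stochastic integral is therefore a Brownian motion independent of the first coordinate $(x_t)$ of $W$. For every $m$, it follows that $T_{u_m^*}$ has the law of

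$$T^*=\frac{\beta_1+\sigma\sqrt\Gamma\,Z}{\sqrt{1+\sigma^2\Gamma}},\qquad\beta_t=\int_0^t\operatorname{sgn}(x_s)\,dx_s,\qquad\Gamma=\int_0^1\mathbf 1\{|x_t|<\kappa\sqrt t\}\,dt,$$

where $Z$ is an independent standard normal. The Itô isometry gives $T_{u_m}\xrightarrow{d}T^*$. By Proposition 2.1 and the portmanteau theorem, it suffices to prove the two lower bounds for $\mathbb P(T^*>z)$.

*Step 2: an exact excess formula.* Condition on the bridge $b_t=\beta_t-t\beta_1$, which is independent of the standard normal $y=\beta_1$. Tanaka's formula and Skorokhod's reflection lemma give

$$|x_t|=\max_{s\le t}\{y(t-s)+b_t-b_s\}.\tag{14}$$

Thus $\Gamma$ is nonincreasing in $y$, with limits one at $-\infty$ and zero at $+\infty$. With $\omega(y)=\arctan(\sigma\sqrt\Gamma)$, we have $T^*=y\cos\omega(y)+Z\sin\omega(y)$.

Let $J(y,\omega)=\bar\Phi\{(z-y\cos\omega)/\sin\omega\}$. Then $J(y,0+)=\mathbf 1\{y>z\}$ for $y\ne z$, and differentiation gives

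$$\varphi(y)\,\partial_\omega J(y,\omega)=\varphi(z)\,\partial_y\,\varphi\Big(\frac{y-z\cos\omega}{\sin\omega}\Big).$$

The right side has absolute $y$-integral $2\varphi(z)\varphi(0)$, so Fubini's theorem applies. Integrating over $\{0<\omega<\omega(y)\}$ gives a formula of Hotelling's (1939) tube type:

$$\mathbb P(T^*>z\mid b)=\bar\Phi(z)+\varphi(z)\int_0^{\arctan\sigma}\varphi\Big(\frac{y(\omega)-z\cos\omega}{\sin\omega}\Big)\,d\omega .\tag{15}$$

Here $y(\omega)=\sup\{y:\omega(y)>\omega\}$ is finite throughout the range of integration. The integral is strictly positive, which proves the first assertion.

*Step 3: an unbounded ratio.* For large $z$, take $\sigma=z^{1/3}$ and $\kappa=z^{2/3}$. Restrict to $\{\sup_t|b_t|\le1\}$, an event of fixed positive probability. For $y\in[2\kappa,5\kappa]$, (14) gives $yt-1\le|x_t|\le yt+2$. Solving the resulting quadratic inequalities in $\sqrt t$ shows, uniformly, that

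$$\Gamma=(\kappa/y)^2+O(1/\kappa),\qquad z\cot\omega(y)=y+O(1).$$

Since $z\cot^3\omega(y)=O(1)$, we also have $z\cos\omega(y)=y+O(1)$. By monotonicity, $y(\omega)=z\cos\omega+O(1)$ whenever $z\cos\omega\in[3\kappa,4\kappa]$.

These angles form a subinterval of $(0,\arctan\sigma)$ of length at least $\kappa/z$, on which $\sin\omega\ge1/2$. The integrand in (15) is bounded below there by an absolute positive constant. Hence, for an absolute $c_2>0$,

$$\mathbb P(T^*>z)\ge c_2\,\kappa\,\varphi(z)/z\ge c_2\,z^{2/3}\,\bar\Phi(z).$$

Taking $m$ large proves the second assertion with $c_1=c_2/2$. □
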